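# Conditions for the optimality of the classification resulting from a generalized 2-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized 2-means procedure replaces the squared distance by a continuous, strictly increasing and suitably integrable penalty. Under a balanced mixture of two spherical and homoscedastic distributions, it is shown to reach the Bayes error rate, in every dimension and at every separation, in two main situations: normal components with any such penalty, and Student components with $\nu$ degrees of freedom with a penalty $r^q$, $1\le q<\nu$. The conjecture of Ruwet and Haesbroeck that the centers lie on the axis of the mixture is proved, for all weights and all non-increasing generators, when the penalty has a concave derivative. It is disproved for each penalty $r^q$ with $q>2$. Finally, contaminated normal components show that optimality does not extend to all non-increasing generators, even for the classical 2-means.

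*Keywords:* Bayes rule, Cluster analysis, Error rate, Generalized $k$-means, Principal points, Spherical symmetry.

## 1. Introduction

A clustering method builds its groups without a training sample. When the data come from a mixture, these groups can nevertheless be compared with the components, and the resulting error rate with that of the Bayes rule. For the $k$-means and for its generalization to other penalties (García-Escudero and Gordaliza, 1999), this requires locating the global minimizers of a non-convex criterion.

For the quadratic penalty, these minimizers are the principal points of Flury (1990). The two principal points of a univariate symmetric distribution are symmetric under log-concavity, but not under mere unimodality (Tarpey, 1994). Yamamoto and Shinozaki (2000a) proved uniqueness for a class of univariate location mixtures containing the balanced normal ones. Yamamoto and Shinozaki (2000b) and Kurata (2008) placed the principal points of spherical mixtures in the span of the component centers. More recent work on the quadratic penalty treats two touching spheres (Bodmann and George, 2019), log-concave elliptical laws (Nistor and Popescu, 2026) and symmetric normal mixtures (Serov et al., 2026). For convex penalties, the uniqueness theorems of Trushkin (1982) and Kieffer (1983) require a univariate log-concave density, which excludes well separated mixtures.

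The error rate was studied by Qiu and Tamhane (2007) and Qiu (2010) for univariate and bivariate normal mixtures. Ruwet and Haesbroeck (2013, Proposition 1) stated that the 2-means is optimal under every balanced mixture of two homoscedastic spherical distributions with a non-increasing generator. They extended this statement to strictly increasing penalties under their Conjecture 1, according to which the generalized centers lie on the axis of the mixture.

This paper makes three contributions.

- The conjecture is proved for all non-increasing generators when the penalty belongs to a class containing the 2-medoids and Huber penalties. It is false in general: among the penalties $r^q$, $q\ge1$, it holds for all generators exactly when $q\le2$.
- Optimality is proved in all dimensions, without any conjecture, for normal components with a general penalty and for Student components with a convex power penalty of finite risk. The second case follows from a criterion for convex penalties and normal scale mixtures which involves only one component.
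- Some restriction on the generator is shown to be necessary for optimality. In particular, the statement of Ruwet and Haesbroeck needs an additional hypothesis even for the quadratic penalty.

In the sequel, $e_1,\dots,e_p$ is the canonical basis of $\mathbb R^p$, and a vector is split as $x=(x_1,x')$ with $x'\in\mathbb R^{p-1}$. The vector $G$ is standard normal and $\varphi$ is the density of $G_1$.

Section 2 describes the procedure and locates its centers. Section 3 deals with the error rate, Section 4 gives the counterexamples and Section 5 concludes. The proofs are in the Appendix.

## 2. The generalized 2-means procedure

Let $Z$ have a density $f(x)=g(\|x\|^2)$ on $\mathbb R^p$, with a non-increasing generator $g$. The model is

**(M)** $X$ is distributed as $Z-\mu e_1$ with probability $\pi_1>0$ and as $Z+\mu e_1$ with probability $\pi_2=1-\pi_1>0$, where $\mu>0$.

Throughout the paper, the penalty satisfies

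**(P)** $\Omega:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, and $E\,\Omega(\|Z\|+c)<\infty$ for all $c>0$.

A 2-set $\{t_1,t_2\}$ is *optimal* if it minimizes the risk
$$R(t_1,t_2)=E\,\Omega\Big(\min_{j=1,2}\|X-t_j\|\Big).$$
Each point is allocated to its nearest center. The risk of a single center is strictly lowered by adding another point of the support. With Fatou's lemma, this shows that optimal 2-sets exist and that both of their clusters have positive probability.

When $\Omega$ is convex, put $\psi(v,z)=\partial_v\Omega(\sqrt{v^2+\|z\|^2})$ and
$$N(s,d)=E\big[\psi(Z_1+s-d,Z')\,\mathrm I(Z_1>-s)\big].\tag{1}$$
Under the law of $Z$ alone, the first-order conditions for the 2-set $\{(-s\pm d)e_1\}$ are $N(s,d)=N(-s,d)=0$. The following condition says that they have only symmetric solutions:

**(S)** there are no $s>0$ and $d>0$ such that $N(s,d)=N(-s,d)=0$.

The vector $Z$ is a *normal scale mixture* if $Z=VG$ with $V>0$ independent of $G$. Three cases will be considered:

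**(C1)** $Z$ is normal and $\Omega$ is any penalty satisfying (P);

**(C2)** $Z$ is Student with $\nu$ degrees of freedom and $\Omega(r)=r^q$ with $1\le q<\nu$;

**(C3)** $Z$ is a normal scale mixture, $\Omega$ is convex and (S) holds.

In (C2), the inequality $q<\nu$ only expresses that the risk is finite.

**Proposition 1.** *Let $p\ge2$. Under (M) and (P), every optimal 2-set lies on the first axis in each of the following situations:*

*(a) $\Omega$ is differentiable on $(0,\infty)$ and $\Omega'(r)/r$ is a concave function of $r^{1-p}$;*

*(b) $t\mapsto\Omega(\sqrt t)$ is concave and $g$ is convex;*

*(c) one of (C1), (C2), (C3) holds.*

Situation (a) puts no further restriction on the generator. It covers the powers $r^q$ with $q>0$ and $3-p\le q\le2$, hence the 2-medoids ($q=1$). It also covers every penalty with a concave derivative, such as Huber's. Indeed, $x\,\Omega'(1/x)$ is then concave and non-decreasing, and stays concave when composed with $x^{1/(p-1)}$. Situation (b) applies to all normal scale mixtures, with penalties such as $\log(1+r^2)$ or $1-e^{-r^2}$.

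## 3. Error rate

The error rate ER of a 2-set is the probability that an observation is not allocated to its own component, under the better of the two labelings of the clusters. Consider the balanced model

**(O)** model (M) with $\pi_1=\pi_2=1/2$.

As $g$ is non-increasing, classifying by the sign of $x_1$ is a Bayes rule. Its error rate is $\mathrm{ER}^{\mathrm{BR}}=P(Z_1>\mu)$.

To obtain this rule, the centers must be on the axis and also symmetric. For the symmetry, Ruwet and Haesbroeck (2013) reflect the integration variable about the midpoint of the centers. This reflection preserves the mixture only if the midpoint is already known to be the origin, so another argument is needed. The next proposition is the main result.

**Proposition 2.** *Let $p\ge1$ and $\mu>0$. Under (O) and (P), assume one of (C1), (C2), (C3). Then every optimal 2-set is of the form $\{-de_1,de_1\}$ with $d>0$, and $\mathrm{ER}=\mathrm{ER}^{\mathrm{BR}}$.*

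*The same conclusion holds for $\Omega(r)=r^2$ whenever*
$$E|Z_1+x|\;P(|Z_1|\le x)\le x\qquad\text{for all }x>0,\tag{2}$$
*and in particular whenever $f$ is log-concave.*

For instance, the 2-medoids rule is optimal under every Student model (O) with a finite mean. The quadratic statement is included to accompany Section 4. It is of the same kind as the sufficient condition of Yamamoto and Shinozaki (2000a), and no priority is claimed where the two overlap.

## 4. Contaminated normal components

Consider components of the form
$$Z\sim(1-\varepsilon)N_p(0,\delta^2I_p)+\varepsilon N_p(0,I_p).\tag{3}$$
They have all moments, and their generator is smooth, decreasing and convex. As in the breakdown phenomenon described by García-Escudero and Gordaliza (1999), a small remote mass can capture one center.

**Proposition 3.** *Let $\Omega(r)=r^q$ with $q>0$, let $p\ge1$ and let $\eta>0$. There is a model (O) with components (3) such that $\mathrm{ER}^{\mathrm{BR}}<\eta$ while $\mathrm{ER}>1/2-\eta$ for every optimal 2-set. If $q>2$ and $p\ge2$, the model can be chosen so that, in addition, no optimal 2-set lies on the first axis.*

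Propositions 1 and 3 give a sharp threshold. Let $p\ge3$ and $q>0$, or $p=2$ and $q\ge1$. Then the conjecture holds for the penalty $r^q$ under all models (M) satisfying (P) if and only if $q\le2$.

## 5. Conclusion

The position of the centers on the axis and their symmetry are separate properties. For penalties with a concave derivative, the first holds for every non-increasing generator, while the second can fail. Under the balanced model, both hold in cases (C1)–(C3). In these cases, the hypothesis on the position of the centers used by Ruwet and Haesbroeck (2013) to compute influence functions is therefore satisfied.

The conditions of Proposition 2 are sufficient and are not claimed to be necessary. The conjecture also remains undecided for $p=2$ and $q<1$ when the generator is not convex.

## Appendix

### Proof of Proposition 1 under (a) or (b)

Put $\chi(t)=\Omega(\sqrt t)$ and take an optimal 2-set. For this proof only, choose coordinates in which its centers are $ae_1$ and $be_1$, with $a>b$. Let $m=(a+b)/2$. The loss at $x$ is
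$$L(x)=\chi(\|x\|^2-2cx_1+c^2),\qquad c=a\ \text{ if }x_1>m,\quad c=b\ \text{ otherwise}.$$
A component centered at $y$ has risk $H(y)=EL(y+Z)$. This depends only on $y_1$ and $\rho=\|y'\|$, so one can take $y=y_1e_1+\rho e_2$.

*Step 1: the line of the centers meets the axis of the mixture.* Let $\bar y=y_1e_1+\bar\rho e_2$ with $0\le\bar\rho<\rho$. Let $x^*$ be the mirror image of $x$ in the hyperplane $x_2=(\rho+\bar\rho)/2$. Then
$$H(y)-H(\bar y)=\int_{x_2>(\rho+\bar\rho)/2}[L(x)-L(x^*)]\,[f(x-y)-f(x-\bar y)]\,dx>0,$$
since the first factor is positive and the second is non-negative and not almost everywhere zero. If the two lines were disjoint, translating the 2-set along their common perpendicular would keep $y_1$ and decrease $\rho$ for both components. This contradicts optimality. Place the origin at a common point of the two lines.

*Step 2: $H$ is concave in $y_1$ when $\|y\|$ is fixed.* The argument adds two dimensions, a device used by Bezdek and Connelly (2002) for unions of balls.

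A non-increasing generator is a mixture of the functions $\mathrm I(t<r^2)$, and a convex one is a mixture of the functions $(r^2-t)_+$. Hence $Z$ is a mixture of *elementary* vectors. Each consists of the first $p$ coordinates of a vector $\tilde Z$ which is uniform on a centered sphere (case (a)) or a centered ball (case (b)) of $\mathbb R^{p+2}$.

Let $Z$ be elementary, let $f_1$ be the continuous density of $Z_1$, and let $\mathcal D$ denote differentiation in the first coordinate at fixed norm. The claim is that, for fixed $\|y\|>0$, there is $\gamma>0$ such that
$$\mathcal D^2H\le-\gamma f_1(m-y_1)\qquad\text{on }|y_1|<\|y\|,\tag{A.1}$$
in the sense of distributions.

A non-negative concave function $k$ on $(0,\infty)$ is non-decreasing, and $k(x)/x$ is non-increasing. So $\chi$ is concave under (a) as well as under (b). For smooth $\chi$, (a) also gives
$$2t\chi'''+(p+1)\chi''\le0,\qquad 2t\chi''+(p-1)\chi'\ge0.\tag{A.2}$$
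As $\chi''\le0\le\chi'$, both inequalities remain true when the factor $t$ is replaced by any number in $[0,t]$.

Average $\chi(\lambda(t+1/n))$ against smooth compactly supported densities in $\lambda$ concentrating at 1. This gives concave functions $\chi_n$, smooth on $[0,\infty)$, which satisfy (A.2) in case (a) and converge locally uniformly to $\chi$. On the bounded range of arguments involved, their derivatives have a common lower bound $\kappa>0$. It thus suffices to prove (A.1) for smooth $\chi$, with $\gamma$ depending on $\chi$ only through $\kappa$.

Put $Y=y+\tilde Z\in\mathbb R^{p+2}$. If $\Psi$ is locally bounded, depends only on the first coordinate and the norm, and is continuous in the norm, then
$$E[(\rho+Z_2)\Psi(y+Z)]=\rho\,E\Psi(Y).\tag{A.3}$$
It is enough to check this when $\tilde Z$ is uniform on a sphere. Given $Z_1$, the vector $Z'$ is uniform on a ball of $\mathbb R^{p-1}$ and $\tilde Z'$ is uniform on a sphere of $\mathbb R^{p+1}$, with the same radius $r$. Write $\Psi=\Xi'(\|x'\|^2)$. Let $\xi$ and $\tilde\xi$ be the first coordinates of uniform unit vectors of $\mathbb R^{p-1}$ and $\mathbb R^{p+1}$. By the divergence theorem, the conditional left-hand side is
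$$\frac{p-1}{2r}E\big[\xi\,\Xi(\rho^2+r^2+2\rho r\xi)\big].$$
Integration by parts gives $(p-1)E[\xi u(\xi)]=Eu'(\tilde\xi)$ for every $C^1$ function $u$, and (A.3) follows.

The generator of rotations $J=x_2\partial_1-x_1\partial_2$ commutes with convolution by a spherical law, and $J\Psi=x_2\mathcal D\Psi$. With (A.3), this gives $\mathcal DH(y)=E\,\mathcal DL(Y)=-2E[c\chi']$, where derivatives of $\chi$ are evaluated at $\|Y-ce_1\|^2$. Apply $J$ again, now in $\mathbb R^{p+2}$. Since $c$ jumps by $a-b$ at $m$,
$$\rho\,\mathcal D^2H=4E[c^2Y_2\chi'']-2(a-b)f_1(m-y_1)\,E[Y_2\chi'\mid Y_1=m].$$
So (A.1) follows from the two inequalities
$$E[Y_2\chi''\mid Y_1]\le0,\qquad E[Y_2\chi'\mid Y_1]\ge\frac{2\kappa\rho}{p+1}.\tag{A.4}$$
Given $Y_1$, the argument of $\chi$ is $\tau+\|Y'\|^2$ for some $\tau\ge0$.

In case (b), $Y'$ is uniform on a ball which contains the mirror image of its part $\{x_2<0\}$. Hence $E[Y_2\Psi\mid Y_1]\ge0$ for each radial function $\Psi$ of $Y'$ that is non-negative on this ball. Taking $\Psi=-\chi''$ and $\Psi=\chi'-\kappa$ gives (A.4).

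In case (a), (A.2) shows that $\chi'(\tau+\|z\|^2)$ has a non-positive Laplacian in $z\in\mathbb R^{p+1}$, and that the Laplacian of $\chi(\tau+\|z\|^2)$ is at least $4\chi'\ge4\kappa$. Their averages over spheres of fixed radius are radial functions of the center and satisfy the same bounds. The expectations in (A.4) are half the radial derivatives of these averages at $\rho$. By the divergence theorem, such a derivative is $\rho/(p+1)$ times the mean of the Laplacian over the ball of radius $\rho$. This proves (A.4).

*Step 3: conclusion.* If the two lines differ, the components are centered at $s_j(\cos\vartheta\,e_1+\sin\vartheta\,e_2)$, with $s_1\ne s_2$ and $0<\vartheta<\pi$. Changing $\vartheta$ amounts to rotating the 2-set. By Step 2, the risk is concave in $\cos\vartheta\in(-1,1)$. It has an interior minimum, so it is constant.

The position $\vartheta=\pi/2$ is then optimal too. Both of its clusters have positive probability, so $P(Z_1>|m|)>0$. Therefore $f_1(m)>0$ for a set of elementary vectors of positive mixing weight. For these, and for an index with $s_j\ne0$, (A.1) gives strict concavity near $\cos\vartheta=0$. This is a contradiction. ∎

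### Preliminary results for cases (C1)–(C3)

Student vectors are normal scale mixtures, so the first lemma makes (C2) a particular case of (C3).

**Lemma 1.** *Condition (S) holds under (C2).*

*Proof.* By homogeneity, take $f(x)\propto(1+\|x\|^2)^{-(\nu+p)/2}$. For $\sigma\in\mathbb R$, put $a=d-\sigma$, $\theta_a=\arctan a$ and $n=\nu-q>0$. The substitution $x=(\tan\theta,z/\cos\theta)$ in (1) gives, up to a positive constant,
$$N(\sigma,d)=\int_{-\arctan\sigma}^{\pi/2}K\Big(\frac{\sin(\theta-\theta_a)}{\cos\theta_a}\Big)\cos^n\theta\,d\theta,\qquad K(t)=\int_{\mathbb R^{p-1}}\frac{t\,(t^2+\|z\|^2)^{q/2-1}}{(1+\|z\|^2)^{(\nu+p)/2}}\,dz.$$
For $p=1$, read $K(t)=t|t|^{q-2}$. The function $K$ is odd and positive on $(0,\infty)$. Write $\theta=\theta_a\pm\zeta$. Then $\zeta$ ranges up to $\zeta_+=\pi/2-\theta_a$ on the right and up to $\zeta_-=\theta_a+\arctan\sigma$ on the left.

Suppose that $N(\sigma,d)=0$. If $a\le0$, then $\zeta_+>\zeta_-$ and $\cos(\theta_a+\zeta)\ge\cos(\theta_a-\zeta)$, which would give $N>0$. So $a>0$. The inequality between the cosines is then strictly reversed, which forces $\zeta_-<\zeta_+<\pi/2$.

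The variable $t=\sin\zeta/\cos\theta_a$ maps $\zeta_+$ to 1 and $\zeta_-$ to $t^*=d/\sqrt{1+\sigma^2}<1$. Define $\eta=\eta(t)$ by $\sinh\eta=t\sin\theta_a/\sqrt{1-t^2}$. Then
$$\cos\zeta=\sqrt{1-t^2}\cosh\eta,\qquad \cos(\theta_a\pm\zeta)=\cos\theta_a\sqrt{1-t^2}\,e^{\mp\eta}.$$
With $dM=K(t)(1-t^2)^{(n-1)/2}dt$, the equation $N(\sigma,d)=0$ becomes
$$\int_{t^*}^1\frac{e^{-n\eta}}{\cosh\eta}\,dM=\int_0^{t^*}\frac{2\sinh(n\eta)}{\cosh\eta}\,dM.\tag{A.5}$$

Assume that (A.5) holds for $\sigma=s>0$ and for $\sigma=-s$, with functions $\eta_1$ and $\eta_2$ respectively. The number $t^*$ and the measure $M$ are the same in both equations. As $0<d-s<d+s$, one has $\eta_1<\eta_2$, and $\cosh\eta_2/\cosh\eta_1$ increases with $t$. Let $\Lambda$ be its value at $t^*$. The left-hand side of (A.5) for $\eta_1$ is larger than $\Lambda$ times that for $\eta_2$. The right-hand side for $\eta_1$ is smaller than $\Lambda$ times that for $\eta_2$. This is impossible. ∎

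Only (C1) and (C3) remain. In both, $f>0$ and $g$ is strictly convex. For $s\in\mathbb R$ and $d\ge0$, define
$$h(s,d)=E\,\Omega\Big(\sqrt{(|Z_1+s|-d)^2+\|Z'\|^2}\Big).$$
This is the risk of $\{\pm de_1\}$ for a component centered at $se_1$. It is even in $s$.

Under (C1), rescale so that $Z=G$, and put $\ell(v)=E\,\Omega(\sqrt{v^2+\|G'\|^2})$. This function is even, continuous and strictly increasing in $|v|$. Definition (1) is then replaced by the Stieltjes integral
$$N(s,d)=\int_{-d}^\infty\varphi(v+d-s)\,d\ell(v).$$
In both cases $h$ is $C^1$, with partial derivatives
$$h_s=N(s,d)-N(-s,d),\qquad h_d=-N(s,d)-N(-s,d).\tag{A.6}$$
Under (C3), this follows by dominated convergence from (P) and $\Omega'(r)\le\Omega(r+1)$. Under (C1), differentiate $h=\int_{-d}^\infty\ell(v)[\varphi(v+d-s)+\varphi(v+d+s)]\,dv$, which (P) allows, and integrate by parts.

Let $r_0=E\,\Omega(\|Z\|)$. Then
$$h(s,s)<r_0\quad(s>0),\qquad\liminf_{|s|+d\to\infty}h(s,d)\ge r_0.\tag{A.7}$$
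The first inequality holds because $f>0$. In the second, at least one center moves infinitely far from the component. It then suffices to use Fatou's lemma and Anderson's (1955) inequality $E\,\Omega(\|Z-t\|)\ge r_0$.

**Lemma 2.** *Let $t_1\ne t_2$ have midpoint $m$, and let $d=\|t_1-t_2\|/2$. The risk of $\{t_1,t_2\}$ for a component centered at $y$ is at least $h(\|y-m\|,d)$. Equality holds only if $y$ is on the line through $t_1$ and $t_2$.*

*Proof.* This is a standard two-point rearrangement. Take $m=0$, $t_1=du$ and $y=sv$, with $s>0$ and unit vectors $v\ne\pm u$. Put
$$L_u(x)=\Omega\big(\sqrt{\|x\|^2+d^2-2d|u^tx|}\big),\qquad f_v(x)=\tfrac12[f(x-sv)+f(x+sv)].$$
The risk is $\int L_uf_v$, while $h(s,d)=\int L_uf_u$. At fixed $\|x\|$, $L_u$ is strictly decreasing in $|u^tx|$, and $f_v$ is strictly increasing in $|v^tx|$ by strict convexity of $g$. Using the reflection which exchanges $u$ and $v$,
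$$2\int L_uf_v-2\int L_uf_u=-\int(L_u-L_v)(f_u-f_v)>0.\qquad∎$$

**Lemma 3.** *If $s>0$, $d>0$ and $h_s(s,d)=0$, then $h_d(s,d)>0$ and $h_d(0,d)>0$.*

*Proof.* Under (C1), the ratio
$$\frac{N(s,d)}{\varphi(d-s)}=\int_{-d}^\infty e^{v(s-d)-v^2/2}\,d\ell(v)$$
is strictly increasing in $s\in\mathbb R$, because $v\,d\ell(v)$ is a positive measure. As $\varphi(d-s)>\varphi(d+s)$, the inequality $N(s,d)\ge0$ would imply $N(s,d)>N(-s,d)$. Hence $N(s,d)$, $N(0,d)$ and $N(-s,d)$ are negative, and (A.6) concludes.

Under (C3), $\psi(v,z)$ is non-decreasing in $v$ and has the sign of $v$. Thus $h_d(s,d)=-E\psi(|Z_1+s|-d,Z')$ is strictly increasing in $d$, negative at $d=0$ and positive for large $d$. Its unique zero $d(s)$ is continuous in $s$. It follows that $W(s)=\min_dh(s,d)$ has the continuous derivative $h_s(s,d(s))$. By (S), this derivative does not vanish for $s>0$. By (A.7), $W$ cannot be decreasing on $(0,\infty)$. Therefore $h_s(s,d(s))>0$.

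Moreover,
$$h_s(s,d)=\int_{x_1>0}\psi(x_1-d,x')\,[f(x-se_1)-f(x+se_1)]\,dx$$
is non-increasing in $d$. So $h_s(s,d)=0$ implies $d>d(s)$, that is, $h_d(s,d)>0$. Finally, given $Z'$, the variable $|Z_1+s|$ is stochastically larger than $|Z_1|$. Hence $h_d(0,d)\ge h_d(s,d)$. ∎

### Proof of Proposition 1 under (c)

Consider the relaxed problem of minimizing
$$Q(\alpha,\beta,d)=\pi_1h(\alpha,d)+\pi_2h(\beta,d)\qquad\text{over }\alpha+\beta\ge2\mu,\ d\ge0.$$
A minimizing sequence can be taken with $\alpha,\beta\ge0$. Along it, $d$ is bounded by (A.7). If $\alpha\to\infty$, then $h(\alpha,d)\to\sup\Omega$, and replacing $\alpha$ by $2\mu$ would lower the limit. The same holds for $\beta$, so the minimum is attained.

At any minimizer $d>0$, since $h_d(s,0)<0$. The first-order conditions are
$$\pi_1h_s(\alpha,d)=\pi_2h_s(\beta,d)=\lambda\ge0,\qquad \pi_1h_d(\alpha,d)+\pi_2h_d(\beta,d)=0.\tag{A.8}$$
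If $\lambda=0$, Lemma 3 makes both values of $h_d$ positive, because $\alpha$ and $\beta$ are not both zero. Hence $\lambda>0$, which gives $\alpha+\beta=2\mu$ and $\alpha\beta\ne0$. As $(|\alpha|,|\beta|,d)$ is also a minimizer, $\alpha$ and $\beta$ are positive.

Write $\alpha=\mu+m$ and $\beta=\mu-m$. The minimum of $Q$ is then the risk of $\{(m\pm d)e_1\}$, so $\min R\le\min Q$. Conversely, for a 2-set with midpoint $c$ and half-distance $d>0$, Lemma 2 and the triangle inequality give
$$R(t_1,t_2)\ge Q(\|c+\mu e_1\|,\|c-\mu e_1\|,d)\ge\min Q.$$
For an optimal 2-set, both inequalities are equalities. By Lemma 2, its line contains $\pm\mu e_1$. More precisely, it is $\{(m\pm d)e_1\}$, where $|m|<\mu$ and $(\mu+m,\mu-m,d)$ satisfies (A.8) with $\lambda>0$. This argument is also valid for $p=1$. ∎

### Proof of Proposition 2 under (C3)

By the previous proof, $h_s(\mu+m,d)=h_s(\mu-m,d)>0$ with $|m|<\mu$. The next lemma shows that $m=0$.

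**Lemma 4.** *Let $Z$ be a normal scale mixture, let $\Omega$ be convex and let $d>0$. Put $\omega(s)=\int_0^se^{-t^2/(2d^2)}dt$. Then $h_s(s,d)/\omega(s)$ is non-decreasing on $(0,d]$, and $h_s(s,d)$ is strictly increasing on $[d,\infty)$. Consequently, if $0<s_1<s_2$ and $h_s(s_1,d)>0$, then $h_s(s_2,d)>h_s(s_1,d)$.*

*Proof.* Both properties are preserved by mixtures and by a common rescaling of all lengths. Condition on $V$ and $Z'$. The even convex function $\Omega(\sqrt{v^2+\|Z'\|^2})$ is a constant plus a non-zero positive mixture of the functions $(|v|-c)_+$, $c\ge0$. It therefore suffices to treat
$$h(s,d)=E\big(\big||G_1+s|-d\big|-c\big)_+.$$

For $x\ge0$, let
$$U_x(s)=P(|G_1-x|\le s)=2\varphi(x)\int_0^se^{-t^2/2}\cosh(xt)\,dt.$$
This quantity decreases with $x$ and is at least $e^{-x^2/2}U_0(s)$. Put $\lambda_x=U_x'/U_x$ and $\lambda=\omega'/\omega$. If two increasing functions vanish at 0 and the ratio of their derivatives is non-decreasing, then the first has the larger logarithmic derivative. Hence $\lambda_x$ is non-decreasing in $x$. For the same reason, $\lambda\le\lambda_0$ if $d\le1$ and $\lambda\ge\lambda_0$ if $d>1$.

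From now on, $x=d+c$ and $y=(d-c)_+$. Direct differentiation gives $h_s=U_x+U_y-U_0$. The first assertion is thus
$$(\lambda_x-\lambda)U_x+(\lambda_y-\lambda)U_y\ge(\lambda_0-\lambda)U_0\qquad(0<s\le d).\tag{A.9}$$

Let $d\le1$. It is enough to show that $U_x+U_y\ge U_0$, which is clear if $c\ge d$. For $c\le d$, the function $e^{-x^2/2}+e^{-y^2/2}=2e^{-(d^2+c^2)/2}\cosh(cd)$ is non-increasing in $c$, since $d\tanh(cd)\le c$. It exceeds 1 at $c=d$, and (A.9) follows.

Let $d>1$. Then $(\lambda_y-\lambda)U_y\ge(\lambda_0-\lambda)U_y\ge(\lambda_0-\lambda)U_0$. As $\lambda_x\ge\lambda_d$, it remains to show that $\lambda_d\ge\lambda$. The logarithmic derivative of $U_d'/\omega'$ is $d\tanh(dt)-(1-d^{-2})t$. This function is concave and vanishes at 0. It is positive at $t=d$, because $1-\tanh u<1/u$ for $u>0$. So $U_d'/\omega'$ is non-decreasing on $[0,d]$, and (A.9) follows.

Finally, let $s\ge d$. If $c\ge d$, then $h_{ss}=U_x'>0$. Otherwise $x,y\in[0,2s]$, and $h_{ss}>\varphi(x-s)+\varphi(y-s)-2\varphi(s)\ge0$. ∎

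### Proof of Proposition 2 under (C1)

Let $\{(m\pm d)e_1\}$ be optimal, and suppose that $m\ne0$. By symmetry, take $m>0$. The density of $X_1$ is proportional to $w(x)=e^{-x^2/2}\cosh(\mu x)$. Put
$$x_\pm=d\pm m,\qquad\Gamma(x,v)=w(x+v)-w(x-v),\qquad\Delta(x,v)=\log\frac{w(x+v)}{w(x-v)}.$$
By (A.6) and (A.8), $I(x_+)=I(x_-)=0$, where
$$I(x)=\int_{-d}^\infty w(x+v)\,d\ell(v)=\int_0^d\Gamma(x,v)\,d\ell(v)+\int_d^\infty w(x+v)\,d\ell(v).$$

The function $\Delta$ is symmetric in its arguments and $\Delta(x,0)=0$. For $x,v>0$,
$$\partial_v^2\Delta=\mu^2\big[\cosh^{-2}(\mu(x+v))-\cosh^{-2}(\mu(x-v))\big]<0.$$
Hence, on the positive quadrant, the inequality $\Gamma<0$ persists when either argument increases.

*Case 1: $\Delta(m,d)\le0$.* The likelihood ratio argument familiar from log-concave quantization applies. By strict concavity, $\Delta(m,u)-\Delta(m,d)$ is positive for $0<u<d$ and negative for $u>d$. Therefore
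$$I(x_+)-e^{\Delta(m,d)}I(x_-)=\int_{-d}^\infty w(x_-+v)\big[e^{\Delta(m,d+v)}-e^{\Delta(m,d)}\big]\,d\ell(v)<0,$$
a contradiction.

*Case 2: $\Delta(m,d)>0$.* The risk is the expectation of $\ell$ at the distance from $X_1$ to $\{m\pm d\}$. If $m>d$, replace the center $m-d$ by its opposite. For every radius, the interval around this center keeps its probability. Its overlap with the interval around $m+d$ does not increase, and it decreases strictly for radii above $d$. The risk would thus decrease. The value $m=d$ is excluded by $I(0)>0$. So $x_->0$.

The equation $I(x_-)=0$ requires $\Gamma(x_-,v)<0$ for some $v\in(0,d)$. Hence $\Gamma(d,d)<0$, that is, $\log\cosh(2\mu d)<2d^2$. Integrating $\tanh t\ge t/\sqrt{1+t^2}$ gives $\log\cosh t\ge\sqrt{1+t^2}-1$. It follows that
$$\mu^2<1+d^2.\tag{A.10}$$

As $(\log w)'(x)=\mu\tanh(\mu x)-x$ is strictly concave on $[0,\infty)$, there is $x^*\ge0$ such that $w$ increases on $[0,x^*]$ and decreases afterwards. For positive $u\ge x^*$, concavity gives $\Delta(u,m)<2m(\log w)'(u)\le0$, so $\Gamma(m,u)<0$. Also $2d>x^*$, because $w(2d)<w(0)$. Now
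$$I(x_+)-I(x_-)=\int_0^dB(v)\,d\ell(v)+\int_d^\infty\Gamma(m,d+v)\,d\ell(v),$$
where
$$B(v)=\Gamma(x_+,v)-\Gamma(x_-,v)=\Gamma(m,d+v)-\Gamma(m,d-v).$$
The last integral is negative. To reach a contradiction, it suffices to prove $B(v)\le0$ for $0<v<d$.

If $d+v\ge x^*$, this follows from $\Gamma(m,d-v)>0$. If $d+v<x^*$, then $\Gamma(x_-,v)>0$, so only the case $\Gamma(x_+,v)>0$ remains. With $A(y)=e^{-y^2/2}\sinh(vy)$ and a factor $C>0$ independent of $x$,
$$\Gamma(x,v)=C\,[A(\mu-x)-A(\mu+x)].$$
Thus $x_+<\mu$, and (A.10) gives $0<\mu-d<1$. For $y>0$, one has $(\log A)'(y)\ge1/y-y$. Integrating over $[x_-,x_+]$ and using Jensen's inequality,
$$\log\frac{A(\mu-x_-)}{A(\mu-x_+)}\ge2m\Big(\frac1{\mu-d}-(\mu-d)\Big)>0,$$
$$\Big[\log\frac{A(\mu+x)}{A(\mu-x)}\Big]_{x=x_-}^{x=x_+}\ge4m\mu\Big(\frac1{\mu^2-d^2}-1\Big)>0.$$
The two factors $A(\mu-x)$ and $1-A(\mu+x)/A(\mu-x)$ are therefore positive at $x_+$ and larger at $x_-$. Hence $B(v)<0$. ∎

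### Proof of Proposition 2 under (2)

Let $D(x)=E|Z_1+x|$. This function is even and convex. On $(0,\infty)$, its derivative $D'(x)=P(|Z_1|\le x)$ is positive and concave. Write the centers as $m\pm du$, with $\|u\|=1$ and $t=u^tm\ge0$. Then
$$R=E\|X\|^2+\|m\|^2+d^2-d\,[D(t+\mu u_1)+D(t-\mu u_1)]\ge E\|X\|^2+t^2-\bar D(t)^2,$$
where $\bar D(t)=[D(x)+D(y)]/2$, $x=\mu+t$ and $y=\mu-t$. Note that $4\bar D\bar D'=[D(x)+D(y)]\,[D'(x)-D'(y)]$.

If $0<t\le\mu$, concavity gives $D'(x)-D'(y)\le2tD'(x)/x$. Since $D(y)<D(x)$, (2) yields $\bar D\bar D'<t$. If $t>\mu$, Chebyshev's sum inequality and (2) give
$$4\bar D\bar D'\le2D(x)D'(x)+2D(|y|)D'(|y|)\le4t.$$
So $t^2-\bar D(t)^2$ is minimal only at $t=0$. The resulting bound on $R$ is attained exactly when $m=0$, $u=\pm e_1$ and $d=D(\mu)$.

If $f$ is log-concave, so is $P(|Z_1|>r)$ on $[0,\infty)$, since integration preserves log-concavity (Prékopa, 1973). Also $D(x)=x+\int_x^\infty P(|Z_1|>r)\,dr$. If $P(|Z_1|>x)=0$, then (2) is an equality. Otherwise, write this probability as $e^{-c}$. Then $P(|Z_1|>r)\le e^{-cr/x}$ for $r\ge x$, and
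$$D(x)D'(x)\le x\,(1+e^{-c}/c)(1-e^{-c})\le x.\qquad∎$$

### Proof of Proposition 3

Let $\mu\to0$, with $\varepsilon=\mu^{\max(q-1,\,q/2)}$ and any $\delta\in[0,\mu^2]$. The value $\delta=0$ stands for a point mass. Put $B(a,b)=E\min(\|G-a\|,\|G-b\|)^q$. As $\mu^q=o(\varepsilon)$, an optimal 2-set satisfies
$$R(a,b)\le R(0,e_1)=\varepsilon\,[B(0,e_1)+o(1)],\qquad B(0,e_1)<E\|G\|^q.$$

Since the risk tends to 0 and $X\to0$ in probability, one center, say $a$, tends to 0. If $\|b\|$ tended to 0 or to infinity along a subsequence, Fatou's lemma would give $\liminf R/\varepsilon\ge E\|G\|^q$ along it. So $b$ eventually stays in a compact subset of $\mathbb R^p\setminus\{0\}$. The cluster of $a$ then contains a fixed neighborhood of the origin, and $\mathrm{ER}\to1/2$. Meanwhile, $\mathrm{ER}^{\mathrm{BR}}\le\varepsilon+P(G_1>1/\mu)\to0$. These limits hold for all choices of $\delta$ and of the optimal 2-set, which proves the first assertion.

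Now let $q>2$ and $p\ge2$, so that $\varepsilon=\mu^{q-1}$. Take first $\delta=0$. Suppose that, along a sequence $\mu\to0$, a 2-set $\{\mu te_1,\beta e_1\}$ is optimal. By the above, one may assume that $\mu t\to0$ and $\beta\to\beta_0\ne0$. For small $\mu$, the risk near this 2-set, along the axis, is
$$(1-\varepsilon)\mu^qk(t)+\varepsilon B_\mu(\mu te_1,\beta e_1),\qquad k(t)=\tfrac12\big(|t-1|^q+|t+1|^q\big).$$
Here $B_\mu$ is the risk under the balanced mixture of $G\pm\mu e_1$. Stationarity in the first center gives
$$(1-\varepsilon)k'(t)\longrightarrow q\,E\big[G_1\|G\|^{q-2}\,\mathrm I(\|G\|<\|G-\beta_0e_1\|)\big].$$
This limit is not zero: the expectation without the indicator vanishes, and $G_1$ has a constant sign on the complementary event. As $k'$ is an odd increasing bijection of $\mathbb R$, $t$ tends to a finite limit $t_0\ne0$.

Compare with the 2-set $\{\mu te_2,\beta e_2\}$. A Taylor expansion of the normal density gives $B_\mu=B+O(\mu^2)$ uniformly on bounded sets, and $B$ is invariant under rotations. The risk therefore changes by
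$$\mu^q\big[(1+t_0^2)^{q/2}-k(t_0)+o(1)\big]+O(\mu^{q+1}).$$
This is negative for small $\mu$, by strict convexity of $x^{q/2}$ at the points $(t_0\pm1)^2$. So, for small $\mu$ and $\delta=0$, no optimal 2-set is on the axis.

Fix such a $\mu$. The minimum of $R$ over 2-sets on the axis is attained, by the argument of Section 2, and thus exceeds the global minimum. By Minkowski's inequality, passing from $0$ to $\delta$ changes $R^{1/q}$ by at most $\delta(E\|G\|^q)^{1/q}$, uniformly in the centers. The strict inequality persists for small $\delta>0$. ∎
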